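# The Exact Worst-Case Rate of the Fast Accelerated Proximal Gradient Method with Adaptive Restart

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast accelerated proximal gradient (FAPG) method of Ito, Takeda and Toh combines non-monotone backtracking, gradient restarts, and a doubling period during which restarts are prohibited. Its known rate on convex problems is $O((\log k/k)^2)$, provided that the initial level set is bounded. In this paper, we prove a last-iterate bound of order $\log k/k^2$ without that assumption. We then show that the remaining logarithm cannot be removed, and we determine the exact leading constant of the worst-case error for all backtracking and stabilization factors. The upper bound rests on a new inequality between the objective gap of an accelerated iterate and its distance to a solution. The lower bound is attained asymptotically by problems over a polygon in the plane.

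**Keywords:** accelerated proximal gradient method, adaptive restart, backtracking, worst-case analysis, lower bound

## 1. Introduction

The accelerated proximal gradient (APG) method (Beck and Teboulle, 2009) minimizes a convex composite function $F=f+g$ at the rate $O(1/k^2)$. Implementations often let the step size grow (Scheinberg et al., 2014) and reset the momentum when it points uphill (O'Donoghue and Candès, 2015). The FAPG method of Ito et al. (2017) uses both devices, and it prohibits restarts for a period that doubles after each one. Their Theorem 7, which refines their Theorem 6, states that

$$F(\alpha^k)-F^*\le 2\eta_uL_fR^2\Big(\frac{W_k}{k-W_k}\Big)^2,\qquad k\ge3. \tag{1}$$

Here $L_f$ is a Lipschitz constant of $\nabla f$, $\eta_u$ is the backtracking factor, and $W_k\sim\log_2k$ solves $W_k2^{W_k}=2k$. The number $R$, assumed finite, bounds the distance between any solution and any point of the initial level set.

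In this paper, we find the true rate of the same algorithm. Let $D\le R$ be the distance from the initial point to the solution set. We first prove

$$F(\alpha^k)-F^*\le 2\eta_uL_fD^2\,\frac{\log_2k}{k^2},\qquad k\ge2, \tag{2}$$

with no assumption on level sets. We then prove that the worst-case error equals

$$(2\Gamma+o(1))\,L_fD^2\,\frac{\log_2k}{k^2}, \tag{3}$$

where $\Gamma\in(1,\eta_u)$ is an explicit function of the parameters. In particular, FAPG does not retain the $O(1/k^2)$ guarantee of APG, even in two dimensions.

The closest later result we know is due to Burns and Liang (2026, Lemma 3.4). For a fixed step size and arbitrary epoch lengths $n_i$, they bound the best objective gap among the epoch endpoints by $2L_fD^2/\sum_in_i^2$. Their method restarts from the auxiliary point of the estimate sequence, so the usual potentials telescope. FAPG restarts from the primal iterate, which on a linear function has traveled only about half as far, and their argument does not apply to it. We show that the same constant nevertheless holds for this standard restart, at the last iterate and with backtracking.

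Other analyses concern different settings. Moursi et al. (2023) obtain $O(1/k^2)$ for a gradient restart in one dimension. Giselsson and Boyd (2014) obtain it for a scheme that does not reset the momentum parameter. Bao et al. (2024) and Aujol et al. (2024) assume strong convexity or quadratic growth. We know of no earlier lower bound for FAPG beyond the general one of order $1/k^2$.

Section 2 recalls the method. Section 3 proves (2), and Section 4 proves (3). Two technical lemmas are proved in the appendices.

## 2. Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be convex with $L_f$-Lipschitz gradient, and let $g$ be proper, closed and convex. We assume that $F=f+g$ attains its minimum $F^*$ on a nonempty set $S^*$. Let $\alpha^0\in\operatorname{dom}g$, $D=\operatorname{dist}(\alpha^0,S^*)$, and

$$T_L(y)=\operatorname*{argmin}_x\Big\{g(x)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2\Big\}.$$

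### 2.1 The FAPG Method

The parameters are $\eta_u,\eta_d>1$, $\delta\in(0,1)$, $K_1\ge2$, and an initial trial value $L=L_0$. We assume $0<L_0\le\eta_uL_f$. Some such restriction is needed for any bound that does not involve $L_0$, including (1).

Restarts divide the run into *epochs* $i=1,2,\dots$. Epoch $i$ uses

$$K_i=2^{i-1}K_1,\qquad \eta_i=1+\delta^{i-1}(\eta_d-1).$$

It starts from a point $x_0$, equal to $\alpha^0$ when $i=1$, with $A_0=0$ and $w_0=0$. Its iterations $n=1,2,\dots$ are as follows.

**Step 1.** For the current trial value $L$, let $\tau\in(0,1]$ solve $LA_{n-1}\tau^2=1-\tau$. Put $y=x_{n-1}+\tau w_{n-1}$ and $x=T_L(y)$. If

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle>\frac L2\|x-y\|^2, \tag{4}$$

reject the trial, set $L\leftarrow\eta_uL$, and repeat Step 1.

**Step 2.** Denote the accepted quantities by $L_n,\tau_n,y_n,x_n$. Put $A_n=1/(L_n\tau_n^2)$ and $w_n=(1/\tau_n-1)(x_n-x_{n-1})$. Set $L\leftarrow L_n/\eta_i$.

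**Step 3.** If $n>K_i$ and

$$\langle\nabla f(y_n),x_n-x_{n-1}\rangle+g(x_n)-g(x_{n-1})>0, \tag{5}$$

discard $x_n$ and start epoch $i+1$ from $x_{n-1}$, keeping the current $L$.

With $t_n=1/\tau_n$, this is Algorithm 3 of Ito et al. (2017) with the stopping test switched off. We write $\alpha^k$ for the point held after $k$ iterations in total, including the discarded ones.

### 2.2 Basic Estimates

A trial value $L\ge L_f$ is never rejected. Hence all trial values are at most $\eta_uL_f$, and strictly smaller after the first iteration of the run. The definitions give

$$A_{n-1}=(1-\tau_n)A_n,\qquad \sqrt{A_n}=\frac1{2\sqrt{L_n}}+\sqrt{A_{n-1}+\frac1{4L_n}}, \tag{6}$$

and therefore

$$2\sqrt{A_n}\ge L_1^{-1/2}+\sum_{l=1}^nL_l^{-1/2}\ge\frac{n+1}{\sqrt{\eta_uL_f}},\qquad n\ge1. \tag{7}$$

Put $a_n=A_n-A_{n-1}=1/(L_n\tau_n)$ and $z_n=x_n+w_n$. Then

$$y_n=(1-\tau_n)x_{n-1}+\tau_nz_{n-1},\qquad x_n=(1-\tau_n)x_{n-1}+\tau_nz_n.$$

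**Lemma 1 (after Beck and Teboulle, 2009; Scheinberg et al., 2014)** *Within an epoch, for all $\alpha\in\operatorname{dom}g$ and $n\ge1$,*

$$2A_nF(x_n)+\|z_n-\alpha\|^2\le2A_{n-1}F(x_{n-1})+2a_nF(\alpha)+\|z_{n-1}-\alpha\|^2, \tag{8}$$

$$2A_n\big(F(x_n)-F(\alpha)\big)+\|z_n-\alpha\|^2\le\|x_0-\alpha\|^2. \tag{9}$$

*Moreover, $\|x_n-\alpha^*\|\le\|x_0-\alpha^*\|$ for all $\alpha^*\in S^*$.*

**Proof** By Lemma 2.3 of Beck and Teboulle (2009), an accepted trial satisfies

$$F(x_n)\le F(u)+\frac{L_n}2\big(\|y_n-u\|^2-\|x_n-u\|^2\big)\quad\text{for all }u.$$

Take $u=(1-\tau_n)x_{n-1}+\tau_n\alpha$, use convexity, and multiply by $2A_n$ to get (8). Summation gives (9). The last claim follows from (9), because $x_n$ is a convex combination of $z_1,\dots,z_n$. ∎

## 3. A New Bound for Restarted Methods

In this section, we first measure the progress of one epoch and then add up the epochs.

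### 3.1 Progress in One Epoch

Inequality (9) controls $z_n$, which a restart throws away. The following key lemma controls the point that is kept.

**Lemma 2** *Fix $\alpha^*\in S^*$. Within an epoch, let $\Delta_n=F(x_n)-F^*$ and $r_n=\|x_n-\alpha^*\|$. Then*

$$pA_n\Delta_n+p(2-p)\,r_n^2\le r_0^2\qquad\text{for all }n\ge1,\ p\in[1,2]. \tag{10}$$

**Proof** If $r_0=0$, this follows from Lemma 1. Otherwise translate $\alpha^*$ to the origin, divide all vectors by $r_0$, and divide all function values by $r_0^2$. This preserves (8) and (9), so we may assume $r_0=1$ and $r_n\le1$. Define

$$B_n=2A_n\Delta_n,\qquad Z_n=B_n+\|w_n\|^2+r_n^2-1,$$

$$\psi(r)=2\bar r(1-\bar r),\qquad\text{where }\bar r=\max\{r,1/2\}.$$

On $[0,1]$, the function $\psi$ is non-increasing with values in $[0,1/2]$. Inequality (9) with $\alpha=0$ has the two equivalent forms

$$B_n+\|z_n\|^2\le1,\qquad Z_n\le-2\langle x_n,w_n\rangle. \tag{11}$$

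First, we show that $Z_n\le\psi(r_n)$ implies $B_n\le2\psi(r_n)$. For $r_n\le1/2$, this follows from $B_n\le1$. Let $r_n>1/2$. If $\|w_n\|\ge1-r_n$, then

$$B_n\le\psi(r_n)+1-r_n^2-(1-r_n)^2=2\psi(r_n).$$

Otherwise $\|z_n\|\ge2r_n-1$, and (11) gives $B_n\le1-(2r_n-1)^2=2\psi(r_n)$.

Next, we prove $Z_n\le\psi(r_n)$ by induction. For $n=1$ we have $w_1=0$, so $Z_1\le0$. For $n\ge2$, put $\tau=\tau_n<1$, $\sigma=\tau/(1-\tau)$ and $u=z_n-x_{n-1}$. Then $x_n=x_{n-1}+\tau u$ and $w_n=(1-\tau)u$. From (11), and from (8) with $\alpha=x_{n-1}$,

$$B_n+\|x_{n-1}+u\|^2\le1,\qquad B_n+\|u\|^2\le\frac{B_{n-1}}{1-\tau}+\|w_{n-1}\|^2.$$

Add these with weights $\tau$ and $1-\tau$, and then add $(1-\tau)r_{n-1}^2-1$ to both sides. The result is

$$Z_n+2\sigma\|w_n\|^2\le(1-\tau)Z_{n-1}+\tau B_{n-1}\le(1+\tau)\psi(r_{n-1}),$$

where the last step uses the induction hypothesis and the implication above.

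Suppose that $Z_n>\psi(r_n)$, and put $\rho=1-\bar r_n$, so that $\psi(r_n)=2\rho(1-\rho)\ge2\rho r_n$. By (11), we have $r_n>0$ and $\|w_n\|\ge-\langle x_n,w_n\rangle/r_n>\rho$. Consequently,

$$2\rho(1-\rho+\sigma\rho)<(1+\tau)\psi(r_{n-1}). \tag{12}$$

If $\rho=1/2$, this contradicts $\sigma\ge\tau$ and $\psi\le1/2$. If $\rho<1/2$, then $r_n=1-\rho$. Since $x_{n-1}=x_n-\sigma w_n$,

$$1\ge r_{n-1}\ge\frac{\langle x_{n-1},x_n\rangle}{r_n}>1-\rho+\sigma\rho=:\tilde r>\frac12.$$

Hence

$$(1+\tau)\psi(r_{n-1})\le(1+\tau)\psi(\tilde r)=2(1+\tau)(1-\sigma)\rho\tilde r\le2\rho\tilde r,$$

which again contradicts (12). This completes the induction.

We have shown that $A_n\Delta_n\le\psi(r_n)$. Thus the left side of (10) is at most $2p\bar r_n-p^2\bar r_n^2\le1$. ∎

### 3.2 Convergence Analysis

Suppose that the first $k$ iterations meet $m$ epochs, and that $n_i\ge1$ of them belong to epoch $i$. Let $A^{(i)}$ be the value of $A_n$ at the last of these $n_i$ iterations that is not discarded.

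The next theorem is modeled on the sharp bound $D^2/(4\sum_is_i)$ for the proximal point method with steps $s_i$ (Taylor et al., 2017). In that bound, an epoch counts as one proximal step of size $A^{(i)}/2$.

**Theorem 3** *For all $k\ge1$,*

$$F(\alpha^k)-F^*\le\frac{D^2}{2\sum_{i=1}^mA^{(i)}}\le\frac{2\eta_uL_fD^2}{\sum_{i=1}^mn_i^2}. \tag{13}$$

*This remains true if Step 3 uses any other restart rule that never restarts at $n=1$.*

**Proof** The second inequality follows from (7), since each epoch discards at most one iteration. For $m=1$, the first follows from (9). Let $m\ge2$, and let $\alpha^*$ be the solution nearest to $\alpha^0$. Put

$$\bar A=\sum_{i=1}^mA^{(i)},\qquad p_i=\frac{2\bar A}{2\bar A-\sum_{l\le i}A^{(l)}},$$

so that $1=p_0<\dots<p_m=2$. Let $\Delta^{(i)}$ and $r^{(i)}$ be the objective gap and the distance to $\alpha^*$ at the last retained point of epoch $i$, with $i=0$ referring to $\alpha^0$. Define

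$$V_i=2\bar A(p_i-1)\Delta^{(i)}+p_i(2-p_i)(r^{(i)})^2.$$

Since $V_0=D^2$ and $V_m=2\bar A\,(F(\alpha^k)-F^*)$, it suffices to show that $V_i\le V_{i-1}$.

Write $p=p_i$ and $q=p_{i-1}$. Then $A^{(i)}=2\bar A(p-q)/(pq)$, and $p<2q$ because $m\ge2$. Lemma 2 with parameter $p/q$ gives

$$2\bar A(p-q)\Delta^{(i)}+p(2q-p)(r^{(i)})^2\le q^2(r^{(i-1)})^2.$$

Next, apply (9) at $\alpha=(1-s)x_0+s\alpha^*$ with $s=2(p-q)/p\in(0,1)$. By convexity, $\Delta^{(i)}\le(1-s)\Delta^{(i-1)}+s^2(r^{(i-1)})^2/(2A^{(i)})$, that is,

$$2\bar Ap\,\Delta^{(i)}\le2\bar A(2q-p)\Delta^{(i-1)}+2q(p-q)(r^{(i-1)})^2.$$

Add the last two displayed inequalities with the nonnegative weights $2-p$ and $q-1$. Since

$$(2-p)(p-q)+(q-1)p=(2q-p)(p-1),$$

$$(2-p)q^2+2q(q-1)(p-q)=(2q-p)\,q(2-q),$$

the sum is $(2q-p)V_i\le(2q-p)V_{i-1}$. ∎

**Theorem 4** *FAPG satisfies (2). Moreover, on each fixed problem, $F(\alpha^k)-F^*=o(\log k/k^2)$.*

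**Proof** A completed epoch has $n_i\ge2^i+1$. If $m\ge2$, then $k\ge1+\sum_{i<m}(2^i+1)\ge2^m$. Thus $m\le\log_2k$ for all $k\ge2$, and (2) follows from (13) and $\sum_in_i^2\ge k^2/m$.

If there are finitely many restarts, (13) gives the rate $O(1/k^2)$. Otherwise let $D_j$ be the distance from the $j$-th restart point to $S^*$. By Lemma 1, these points are bounded. By (2) and the closedness of $F$, all their cluster points lie in $S^*$, so $D_j\to0$. Applying Theorem 3 to the run after the $j$-th restart gives

$$\limsup_{k\to\infty}\frac{k^2(F(\alpha^k)-F^*)}{\log_2k}\le2\eta_uL_fD_j^2.$$

Now let $j\to\infty$. ∎

Since $\log_2k=W_k+\log_2W_k-1<W_k^2$, the bound (2) improves (1) for every $k\ge3$.

**Remark 5** If the prohibition period is changed to $K_{i+1}=2n_i$, then $\sum_{l<i}n_l\le n_i$ for all $i<m$. This gives $(\sum_{i<m}n_i)^2\le3\sum_{i<m}n_i^2$, and hence $k^2\le4\sum_{i\le m}n_i^2$. Theorem 3 then yields $F(\alpha^k)-F^*\le8\eta_uL_fD^2/k^2$. Burns and Liang (2026) use geometric growth in the same way for their method.

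## 4. The Exact Worst-Case Rate

Fix $L_f$ and the parameters of FAPG. Let $E_k$ be the supremum of $(F(\alpha^k)-F^*)/(L_fD^2)$ over all dimensions and all $(f,g,\alpha^0)$ as in Section 2 with $D>0$. Define

$$\chi=\Big(\frac{\ln\eta_u}{2(1-\eta_u^{-1/2})}\Big)^2,\qquad \vartheta=\min\Big\{1,\frac1{\log_2(1/\delta)}\Big\},\qquad \Gamma=\vartheta\chi+(1-\vartheta)\eta_u.$$

**Theorem 6** *We have*

$$\lim_{k\to\infty}\frac{k^2E_k}{\log_2k}=2\Gamma.$$

*The limit is unchanged if we only allow problems in $\mathbb R^2$ for which $g$ is the indicator function of a compact convex polygon and one can take $R=D$.*

For the values $(\eta_u,\eta_d,\delta)=(1.1,1.1,0.8)$ used by Ito et al. (2017), $2\Gamma\approx2.097$. We prove the upper bound in Section 4.1 and the lower bound in Sections 4.2 to 4.4.

### 4.1 Effect of the Step-Size Strategies

Put $\xi_i=\ln\eta_i$, which lies between two positive constant multiples of $\delta^i$. A rejection does not change $\ln L$ modulo $\ln\eta_u$. Hence every trial value at iteration $n$ of epoch $i$ satisfies

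$$\ln L\equiv\ln L_0-\sum_{l<i}n_l\xi_l-(n-1)\xi_i\pmod{\ln\eta_u}. \tag{14}$$

We call this residue the *phase*. It depends on the problem only through the epoch lengths.

Let $\lambda=\log_2k$ and $J=\lceil\sqrt\lambda\,\rceil$. Call epoch $i$ *mixing* if $J<i\le\vartheta\lambda-J$, and *frozen* if $i>\vartheta\lambda+J$. Put $c_i=\chi$ for mixing epochs and $c_i=\eta_u$ for all others. Then

$$\sum_{i\le\lambda}c_i=(\Gamma+o(1))\lambda. \tag{15}$$

**Lemma 7** *Fix $\Lambda>0$, and let $L_1,\dots,L_n$, with $n\le k$, be the first accepted values of a mixing epoch. Put*

$$Y=\sum_{l\le n}L_l^{-1/2}-n(\chi\Lambda)^{-1/2}.$$

*If all $L_l<\eta_u\Lambda$, then $Y\ge-o(k/\lambda)$. If all $L_l\ge\Lambda$, then $Y\le o(k/\lambda)$. The error terms depend only on $k$, $\Lambda$ and the parameters.*

**Proof** See Appendix A. ∎

**Proof of the upper bound in Theorem 6** By (7) and Lemma 7 with $\Lambda=L_f$, every epoch satisfies $n_i\le2\sqrt{c_iL_fA^{(i)}}+o(k/\lambda)$. Sum over the $m\le\lambda$ epochs, and use the Cauchy–Schwarz inequality and (15):

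$$(1-o(1))k^2\le4L_f\Gamma\lambda\sum_iA^{(i)}.$$

Theorem 3 now gives $E_k\le(2\Gamma+o(1))\lambda/k^2$. ∎

### 4.2 Construction of a Hard Instance

Linear objectives are familiar worst cases for proximal methods with prescribed steps (Taylor et al., 2017). On a linear objective, however, FAPG never restarts and its step size grows exponentially. We therefore let the iterates slide down a polygonal slope that is almost straight. Its slight corners will cause both the rejections and the restarts.

Dividing $F$ and $L_0$ by $L_f$ leaves the iterates unchanged, so let $L_f=1$. Fix $\epsilon\in(0,1/10)$ with $(1-2\epsilon)\eta_u>1$, and put

$$b=\frac1{4\eta_d},\qquad \mu=\frac{b^3}{576\eta_u},\qquad M^2=\frac5{\mu\epsilon}.$$

From now on $k$ is large. Implied constants may depend on $\epsilon$ and the parameters, but not on $k$.

#### 4.2.1 The Schedule

Let $m=\lfloor\lambda\rfloor-J$ and $N=(1+\epsilon)k/(\Gamma\lambda)$. For integers $i_0$ and $H$ chosen below, we prescribe the epoch lengths

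$$n_i=\begin{cases}H&(i\le i_0),\\ 4^i&(i_0<i\le J),\\ \lceil c_iN\rceil&(J<i\le m).\end{cases}$$

By (15), $\sum_in_i=(1+\epsilon+o(1))k>k$.

Frozen epochs occur only if $\vartheta<1$. In that case, increase $n_{J+1}$ by $O(1/\xi_{J+1})=k^{o(1)}$, so that the first frozen epoch starts at a phase within $\xi_{J+1}$ of $\ln(1-4\epsilon)$. In frozen epochs $\xi_i=O(\delta^J/k)$. Hence the phase equals $\ln(1-4\epsilon)+o(1)$ throughout all of them.

Let $P_i=\max\{i,i_0\}^4$. We mark some iterations as *turns*. For $i\le i_0$, the only turn of epoch $i$ is $n=P_i$. For $i>i_0$, the turns are all multiples $n<n_i$ of $P_i$. We require

$$\sum_{\text{all turns}}\frac{4M}n\le\epsilon,\qquad P_i\xi_{i-1}\le\epsilon\quad(i>i_0), \tag{16}$$

$$n_i>K_i,\qquad n_i\ge4\sqrt{\eta_u/\mu}\;2^iP_{i+1}^2\,\eta_i^{P_{i+1}}\quad(i\le m). \tag{17}$$

These requirements can be met with $i_0$ and $H$ independent of $k$. Indeed, $\ln n_i\le i^2$ for $i>i_0$, so the sum in (16) is at most

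$$4M\Big(i_0^{-3}+\sum_{i>i_0}\frac{1+i^2}{i^4}\Big).$$

A large $i_0$ therefore gives (16), and it also gives (17) for $i_0<i\le J$. A large $H$ then gives (17) for $i\le i_0$. For $J<i\le m$, (17) holds for large $k$, because $2^i\le k2^{-J}$, $P_{i+1}\le\lambda^4$ and $\eta_i^{P_{i+1}}\le\exp(\epsilon)$.

Call iteration $n_i$ of an epoch $i<m$ its *closing iteration*. By (14), at most one number in $[1-2\epsilon,1]$ has the phase of this iteration. Since $\sum_i\epsilon4^{-i}<\epsilon$, we can choose $\kappa\in[1-\epsilon,1]$ such that, for every $i<m$,

$$\text{no number in }[\kappa-\epsilon4^{-i},\kappa)\text{ has the phase of the }i\text{-th closing iteration.} \tag{18}$$

#### 4.2.2 The Path

We now prescribe the accepted values and the points. The trial values and the quantities $\tau$, $A_n$, $w_n$ are computed by the formulas of Section 2.1. Write $\omega_n=\|w_n\|$, and for a trial value $L$ write $v=\tau\omega_{n-1}$.

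Let $e(\phi)=(\cos\phi,-\sin\phi)$. Start at $\alpha^0=0$ with $\phi=\pi/4$. Each non-closing iteration uses an angle $\theta\in[0,\pi/2)$ and the quantity

$$Q(L)=L(\kappa-L)v^2\sin^2\theta.$$

- At an *ordinary* iteration, which is neither a turn nor closing, put $\theta=0$ and accept the first trial value.
- At a turn $n$, at most one of the candidates $L,\eta_uL,\eta_u^2L,\dots$ lies in $[\kappa-\epsilon,\kappa)$. Put $\sin\theta=M/n$, unless this gives that candidate a value $Q\in(1/4,1]$; in that case put $\sin\theta=2M/n$. Accept the first trial value with $Q\le1$.
- At a closing iteration, accept the first trial value that is at least $\kappa$. Restart from $x_{n-1}$, keeping $\phi$.

In the first two cases, replace $\phi$ by $\phi-\theta$, and then put $\gamma=\sin\phi$ and

$$x_n=x_{n-1}+(v\cos\theta+\gamma/L_n)\,e(\phi). \tag{19}$$

The path ends after iteration $n_m-1$ of epoch $m$. By (16), the angles $\theta$ sum to at most $\epsilon$. With $\gamma_0=1/\sqrt2$, we therefore always have $1/2\le(1-2\epsilon)\gamma_0\le\gamma\le\gamma_0$. Only values below $\kappa$ are passed over, so all trial values are at most $\eta_u$, and (7) holds.

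**Lemma 8** *The prescribed path has the following properties.*

1. *$\omega_n\le\gamma_0A_n/2$.*
2. *$Lv^2\ge\mu n^2$ for every trial value at an iteration $n\ge3$.*
3. *At a turn, $L_n\ge\kappa-\epsilon$ and $Q(L_n)\le1/4$.*
4. *$L_n\ge1-3\epsilon$ in epochs $i>i_0$, and $L_n\ge(1-5\epsilon)\eta_u$ in frozen epochs.*

**Proof** From (19) and (6),

$$A_n\omega_n=A_{n-1}\omega_{n-1}\cos\theta+\gamma A_{n-1}a_n. \tag{20}$$

Since $A_{n-1}a_n\le(A_n^2-A_{n-1}^2)/2$, the first statement follows.

For $n\ge2$, every trial satisfies $LA_{n-1}\ge L_{n-1}A_{n-1}/\eta_d\ge1/\eta_d$. Hence $1-\tau\ge\tau^2/\eta_d$, which implies $1-\tau\ge b$. It follows that $A_{n-1}a_n\ge b(A_n^2-A_{n-1}^2)/2$. The second iteration is ordinary, so $L_2\le L_1$ and $A_2\ge2A_1$. The product of all factors $\cos\theta$ is at least $1/2$. Thus (20) gives

$$A_n\omega_n\ge\frac b8(A_n^2-A_1^2)\ge\frac b{12}A_n^2,\qquad n\ge2.$$

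For $n\ge3$, we obtain the second statement from

$$Lv^2=(1-\tau)\frac{\omega_{n-1}^2}{A_{n-1}}\ge\frac{b^3A_{n-1}}{144}\ge\mu n^2.$$

At a turn, a trial with $L<\kappa-\epsilon$ therefore has $Q\ge\epsilon\mu M^2=5$. A trial with $L\ge\kappa$ has $Q\le0$. Together with the choice of $\theta$, this proves the third statement.

Every iteration of an epoch $i>i_0$ comes at most $P_i$ iterations after a turn or a closing iteration. By (16), $L_n\ge(1-2\epsilon)\exp(-\epsilon)\ge1-3\epsilon$. In a frozen epoch, $L_n=(1-4\epsilon+o(1))\eta_u^j$ for an integer $j$, and the previous bound forces $j\ge1$. ∎

#### 4.2.3 The Objective Function

Let $\Sigma$ be the length of the path. Extend its last segment by a further length $\Sigma$, and call the new endpoint $\alpha^*$. The extended path is the graph of a decreasing, convex, piecewise linear function. Let $\Omega$ be the compact convex polygon between this graph and the horizontal axis. With $\zeta=(0,1)$, define

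$$f(x)=\langle\zeta,x\rangle+\frac\kappa2\operatorname{dist}(x,\Omega)^2,\qquad g=\text{the indicator function of }\Omega.$$

The function $f$ is convex. Its gradient is $\zeta+\kappa(x-\Pi x)$, where $\Pi$ is the projection onto $\Omega$, and it is $\kappa$-Lipschitz with $\kappa\le1$. The unique minimizer of $F$ is $\alpha^*$. Since $\Omega$ lies in the rectangle with opposite corners $\alpha^0$ and $\alpha^*$, we can take $R=D$.

### 4.3 Behavior of FAPG on the Instance

Rejected and discarded trials may reach past several corners. The following lemma handles them using only the convexity of $\Omega$.

**Lemma 9** *Let $y\in\mathbb R^2$, $h=\operatorname{dist}(y,\Omega)$ and $x=T_L(y)$.*

1. *If $L(\kappa-L)h^2>1$, then (4) holds.*
2. *Let $L\ge\kappa$, $x_-\in\Omega$ and $v=\|y-x_-\|>0$. If the point of $[x_-,y]$ at distance $\ell$ from $x_-$ belongs to $\Omega$, then*

$$\langle\nabla f(y),x-x_-\rangle\ge\frac{\ell h^2}{2v}-2v-2.$$

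**Proof** See Appendix B. ∎

**Lemma 10** *On this instance, FAPG produces exactly the prescribed accepted values, points and restarts.*

**Proof** We use induction over the iterations.

First consider a non-closing iteration. With the updated angle $\phi$, let $e=e(\phi)$ and $\nu=(-\sin\phi,-\cos\phi)$. Then $\nu$ is an outward normal of $\Omega$ along $[x_{n-1},x_n]$, and $\zeta=-\gamma e-(\cos\phi)\nu$. Every trial has

$$y=x_{n-1}+(v\cos\theta)e+(v\sin\theta)\nu,$$

so $\operatorname{dist}(y,\Omega)\ge v\sin\theta$. By Lemma 9, FAPG rejects the trials with $Q>1$.

For the prescribed value $L=L_n$, put $h=v\sin\theta$. The point $y-h\nu$ lies on $[x_{n-1},x_n]$, so it equals $\Pi y$. Hence $\nabla f(y)=\zeta+\kappa h\nu$, and

$$y-\frac{\nabla f(y)}L=x_n+\frac{\cos\phi-(\kappa-L)h}L\,\nu.$$

The coefficient of $\nu$ is positive. This is clear if $h=0$ or $L\ge\kappa$. Otherwise, Lemma 8 gives $(\kappa-L)^2h^2=Q(L)(\kappa-L)/L\le1/4<\cos^2\phi$. Thus $T_L(y)=x_n$.

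The two sides of (4) are $\kappa h^2/2$ and $(Lh^2+\gamma^2/L)/2$. Since $Q(L)\le1/4\le\gamma^2$, the trial is accepted. The left side of (5) equals $-\gamma\|x_n-x_{n-1}\|<0$, so no restart occurs.

Now consider the closing iteration $n=n_i$ of epoch $i$, and write $P=P_{i+1}$. Every trial has $y=x_{n-1}+ve(\phi)$. From $x_{n-1}$, the prescribed path continues in the same direction for $P-1$ iterations, covering some distance $\ell$. It then turns by an angle whose sine is at least $M/P$.

Let $A$ be the weight $A_{P-1}$ of epoch $i+1$. On this straight part $\gamma$ is constant, and (19) gives $z_l-z_{l-1}=\gamma a_le(\phi)$. By (20), $\omega_{P-1}\le\gamma A/2$. Hence $\ell=\gamma A-\omega_{P-1}\in[A/4,A]$. The accepted values on this part are at least $\kappa\eta_i^{-P}$, so (6) and (7) give

$$\frac{P^2}{16\eta_u}\le\ell\le2P^2\eta_i^P.$$

By Lemma 8 and (17), every trial of the closing iteration has $v\ge n_i\sqrt{\mu/\eta_u}\ge\max\{2\ell,1\}$. The supporting line of $\Omega$ after the corner then shows that

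$$h=\operatorname{dist}(y,\Omega)\ge(v-\ell)\frac MP\ge\frac{Mv}{2P},\qquad Lh^2\ge\frac{\mu M^2n_i^2}{4P^2}>\frac{4^i}\epsilon.$$

By (18) and Lemma 9, all trial values below $\kappa$ are rejected. The first value that is at least $\kappa$ is accepted, because $\nabla f$ is $\kappa$-Lipschitz. By the second part of Lemma 9, the left side of (5) is at least

$$\Big(\frac{M^2}{128\eta_u}-2\Big)v-2>0.$$

Since $n_i>K_i$, the restart occurs. ∎

### 4.4 Evaluation of the Error

**Proof of the lower bound in Theorem 6** By (19) and Lemma 8, step $n$ has length at most $\gamma_0(a_n/2+1/L_n)$. In the first $i_0$ epochs, $L_n\ge L_0\eta_d^{-i_0H}$. Afterwards, $L_n\ge1-3\epsilon$. Thus all accepted values are bounded below independently of $k$, and

$$\Sigma\le\frac{\gamma_0}2\sum_{i\le m}A^{(i)}+O(k),$$

where $A^{(i)}$ now denotes the last retained weight of the prescribed epoch $i$.

By (6) and (7), $\sqrt{A_n}-\sqrt{A_{n-1}}\le\frac12L_n^{-1/2}+O(1/n)$. Hence

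$$2\sqrt{A^{(i)}}\le\sum_{n<n_i}L_n^{-1/2}+O(\lambda).$$

Apply Lemma 7 with $\Lambda=1-3\epsilon$ to the mixing epochs, and Lemma 8 to the frozen epochs. In both cases,

$$A^{(i)}\le(1+o(1))\frac{c_iN^2}{4(1-5\epsilon)}.$$

There are $O(J)$ other epochs, each with $A^{(i)}=O(N^2)$. Therefore (15) gives

$$\Sigma\le(1+o(1))\frac{\gamma_0(1+\epsilon)^2k^2}{8(1-5\epsilon)\Gamma\lambda}.$$

By Lemma 10 and $\sum_in_i>k$, the point $\alpha^k$ lies on the path before its extension. Hence $F(\alpha^k)-F^*\ge(1-2\epsilon)\gamma_0\Sigma$, while $D\le2\Sigma$. We conclude that

$$E_k\ge\frac{(1-2\epsilon)\gamma_0}{4\Sigma}\ge(1-o(1))\,\frac{(1-2\epsilon)(1-5\epsilon)}{(1+\epsilon)^2}\cdot\frac{2\Gamma\lambda}{k^2}.$$

Letting $k\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

## 5. Conclusion

We showed that the worst-case error of FAPG is $(2\Gamma+o(1))L_fD^2\log_2k/k^2$, and we gave a bound of this order for every $k\ge2$ without assuming a bounded level set. One of the two logarithms in the earlier bound thus came from the analysis. The other belongs to the algorithm, and the change in Remark 5 removes it.

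The hard instance depends on $k$, as it must by Theorem 4. It also uses a constraint, and we do not know whether the same constant is attained when $g=0$. Our results do not cover the heuristic Algorithm 4 of Ito et al. (2017), which skips most backtracking tests.

## Appendix A. Proof of Lemma 7

Let $G$ be the function of period $\ln\eta_u$ that equals $\exp(-s/2)$ for $s\in[\ln\Lambda,\ln(\eta_u\Lambda))$. Then $L^{-1/2}\ge G(\ln L)$ if $L<\eta_u\Lambda$, and $L^{-1/2}\le G(\ln L)$ if $L\ge\Lambda$. The mean of $G$ over one period is $(\chi\Lambda)^{-1/2}$.

By (14), $\sum_{l\le n}G(\ln L_l)=\sum_{l=0}^{n-1}G(s_0-l\xi_i)$ for some $s_0$. This sum differs from $\xi_i^{-1}\int_{s_0-n\xi_i}^{s_0}G$ by at most the total variation of $G$ on the interval of integration, which is $O(n\xi_i+1)$. By periodicity, the integral differs from $n\xi_i(\chi\Lambda)^{-1/2}$ by $O(1)$. The total error is therefore $O(k\xi_i+1+1/\xi_i)$.

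In a mixing epoch, $\xi_i=O(\delta^J)$. Also $1/\xi_i=O(k\delta^J)$, because $\delta^{-\vartheta\lambda}\le k$. Hence the error is $O(1+k\delta^J)=o(k/\lambda)$. ∎

## Appendix B. Proof of Lemma 9

Put $\bar y=\Pi y$, $q=y-\bar y$, $u=x-\bar y$ and $s=-\langle q,u\rangle\ge0$. The point $x$ is the projection of $y-(\zeta+\kappa q)/L$ onto $\Omega$. Testing its projection inequality at $\bar y$ gives

$$L\|u\|^2\le(\kappa-L)s-\langle\zeta,u\rangle\le(\kappa-L)s+\|u\|. \tag{21}$$

Since $\|u\|\le L\|u\|^2/2+1/(2L)$, we get $L\|u\|^2\le2(\kappa-L)s+1/L$. Twice the difference between the left and right sides of (4) is

$$\kappa(h^2+2s)-L(h^2+2s+\|u\|^2)\ge(\kappa-L)h^2-\frac1L.$$

This proves the first statement.

If $L\ge\kappa$, then (21) gives $\|u\|\le1/\kappa$. Let $x'=x_-+(\ell/v)(y-x_-)\in\Omega$. The projection inequality for $\bar y$, tested at $x'$ and at $x_-$, gives

$$\langle q,\bar y-x_-\rangle\ge\langle q,x'-x_-\rangle=\frac\ell v\langle q,y-x_-\rangle\ge\frac{\ell h^2}v.$$

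Since $\|\bar y-x_-\|\le v$, $h\le v$ and $\kappa\ge1/2$, we obtain

$$\langle\zeta+\kappa q,\ \bar y-x_-+u\rangle\ge\frac{\kappa\ell h^2}v-v-\frac{1+\kappa h}\kappa\ge\frac{\ell h^2}{2v}-2v-2.$$

This proves the second statement. ∎
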